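# Lower Bounds for Adversarial Bandit Optimization with Per-Action Bounded Perturbations to Convex Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheng, Hatano and Takimoto proved a regret bound of $\widetilde O((1+\sqrt C)T^{2/3})$ for smooth convex losses that are perturbed after each action. They assume that the convex components are fixed in advance and that all actions share one perturbation budget $C$. We determine how far their result extends when each action has its own budget.

If the convex components may depend on past actions, no algorithm keeps the exponent $2/3$. Already for $C=1$, in every dimension $d\gtrsim\log T$, the minimax regret is $\min\{T,(dT)^{3/4}\}$ up to a logarithmic factor. For $1\le C\le T$ it is $T^{3/4}+\sqrt{CT}$ up to a factor polynomial in $d$. Without smoothness, regret stays linear for exponentially many rounds in $d$. If the convex components are fixed in advance, regret $\mathrm{poly}(d,\log T)(\sqrt T+C)$ is attainable, even without smoothness.

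The lower bound uses optimal transport to hide a random linear function on an arbitrary finite set behind a much smaller convex function.

**Keywords:** Bandit optimization, Lower bounds, Per-action perturbations, Optimal transport

## 1 Introduction

In bandit convex optimization, a player chooses points of a convex set and sees only the value of each loss at the chosen point. Without perturbations, regret $\widetilde O(d^{3/2}\sqrt T)$ is attainable, even when the losses react to earlier actions [7, 8].

Observed losses need not be exactly convex. Cheng, Hatano and Takimoto [1] consider losses $f_t=h_t+\sigma_t$ on a Euclidean ball. The $h_t$ are convex, smooth and fixed in advance. The perturbation $\sigma_t$ is chosen after the action, subject to the *global budget*
$$\sup_{x_1,\dots,x_T}\sum_{t=1}^T|\sigma_t(x_t)|\le C .$$
Their algorithm SS-SCRiBLe has expected regret $\widetilde O((d+\sqrt{Cd})\,T^{2/3})$. They leave better parameter dependence and broader loss classes to future work.

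The benchmark is a single action, so it is natural to impose only the *per-action budget*
$$\sup_{x}\sum_{t=1}^T|\sigma_t(x)|\le C .$$
This still keeps the cumulative loss of every action within $C$ of a convex function. It also covers effects that the global budget excludes, such as a short transient whenever a new price or configuration is tried.

The difficulty is that the first observations at a new point may be worthless. The player must return to old points, and an adaptive adversary knows where these are. We show that it can then use convex functions to conceal the descent direction.

We obtain the following results for $\beta$-smooth convex components.

- **A lower bound for all algorithms.** For adaptive $h_t$, $C\ge1$ and $d\gtrsim\log T$, the regret is $\widetilde\Omega(\min\{T,\ \sqrt\beta(dT)^{3/4}+d\sqrt{\beta CT}\})$. Without smoothness it is $\Omega(T)$.
- **Matching upper bounds.** The lower bound is tight in $d$, $\beta$ and $T$, up to a logarithmic factor, when $C\le\beta d$. For all $C$ it is tight up to a factor polynomial in $d$.
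- **A separation.** For oblivious $h_t$, regret $\mathrm{poly}(d,\log T)(\sqrt T+C)$ is attainable. This improves the dependence on $T$ and $C$ in [1] under weaker hypotheses, at the cost of a larger power of $d$.

## 2 Related Work

*Bandit convex optimization.* Randomized smoothing gives regret $T^{3/4}$ for Lipschitz losses [3] and $T^{2/3}$ for smooth losses [4]. Later algorithms reach $\widetilde O(\sqrt T)$ [5, 6, 7, 8], so an unperturbed lower bound of order $T^{3/4}$, such as that of Rajaraman and Han [9], requires $T$ to be polynomial in $d$. Ours holds for $T$ exponential in $d$. Hu et al. [10] prove lower bounds above $\sqrt T$ for methods restricted to a biased gradient oracle. We place no restriction on the algorithm.

*Perturbed models.* The global budget was studied for linear losses in [2]. In adversarial linear bandits, corruption chosen after the action has an additive cost $\widetilde O(dC)$ [11, 12]. Singer and Vondrák [13] and Risteski and Li [14] use concentration of measure to hide a direction behind a fixed nonconvex error. Their error is paid at every query, whereas our adversary can afford only a bounded total at each point. Switching costs also force a player to repeat actions; with finitely many arms they lead to the exponent $2/3$ [15].

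*Techniques.* Our construction uses the equal-mass partitions of Aurenhammer, Hoffmann and Aronov [16], Maurey's inequality [17], and conjugate smoothing [18]. Algorithm 1 combines coordinate differences [19] with blocking [20]. Algorithm 2 uses cuts near a centroid and the randomly shifted finite differences of Lee, Sidford and Vempala [21]. It also borrows the idea of paying for restarts with negative regret [5, 6].

**Table 1.** Dependence on $T$ and $C\le T$. Factors polynomial in $d$ and $\log T$ are omitted. The last two rows assume $C\ge1$ and $d\gtrsim\log T$.

| Structured component | Chosen | Budget | Regret |
|---|---|---|---|
| Convex [7, 8] | adaptively | $C=0$ | $O(\sqrt T)$ |
| Linear [11, 12] | adaptively | global | $O(\sqrt T+C)$ |
| Smooth convex [1] | in advance | global | $O((1+\sqrt C)T^{2/3})$ |
| This work: Lipschitz convex | in advance | per-action | $O(\sqrt T+C)$ |
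| This work: smooth convex | adaptively | per-action | $\Theta(T^{3/4}+\sqrt{CT})$ |
| This work: Lipschitz convex | adaptively | per-action | $\Theta(T)$ |

## 3 Preliminaries

### 3.1 Notation

Let $\|\cdot\|$ be the Euclidean norm and $\mathcal K$ the closed unit ball of $\mathbb R^d$. Let $V=\{\pm e_1,\dots,\pm e_d\}$, and let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$. We write $y_-=\max\{-y,0\}$. Throughout, $T\ge2$ and $\ell=\ln(2T)$. Constants in $O(\cdot)$ are absolute.

### 3.2 Probabilistic tools

**Fact 1 ([17]).** If $\theta\sim\gamma$ and $A$ is closed, then $\mathbb E\exp(\operatorname{dist}(\theta,A)^2/4)\le1/\gamma(A)$.

**Fact 2 (Donsker–Varadhan).** For probability measures $\mathbb P,\mathbb P_0$ and $\mathbb P$-integrable $X$, we have $\mathbb E_{\mathbb P}X\le \mathrm{KL}(\mathbb P\|\mathbb P_0)+\ln\mathbb E_{\mathbb P_0}e^X$.

**Fact 3 ([22, Section 5]).** Marginals of log-concave densities are log-concave. A real log-concave variable $Y$ with mean $0$ and variance $1$ has density at most $1$. It satisfies $\mathbb P(Y\ge0)\ge1/e$ and $\mathbb P(|Y|\ge y)\le e^{1-y}$.

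### 3.3 Approximately Convex and Smooth Function Sequences

A differentiable $h$ is *$\beta$-smooth* if $h(y)\le h(x)+\langle\nabla h(x),y-x\rangle+\frac\beta2\|y-x\|^2$ for all $x,y$. We take $\beta\in[1,\infty]$, where $\beta=\infty$ means that no smoothness is assumed.

**Definition 1.** A sequence $f_t=h_t+\sigma_t$ on $\mathcal K$ is *per-action $C$-approximately convex and $\beta$-smooth* if:

1. each $h_t$ is convex, $1$-Lipschitz and $\beta$-smooth;
2. $|h_t|\le1$ and $|f_t|\le1$;
3. $\sum_{t=1}^T|\sigma_t(x)|\le C$ for every $x\in\mathcal K$.

### 3.4 Problem Setting

The player knows $d,T,C,\beta$, and both sides may randomize. In round $t$:

1. The adversary fixes $h_t$, and the player chooses $x_t\in\mathcal K$ without seeing it.
2. The adversary sees $x_t$ and chooses $\sigma_t$.
3. The player incurs and observes $f_t(x_t)$.

Definition 1 must hold on every run. The adversary is *oblivious* if it chooses $h_1,\dots,h_T$ before the game, as in [1]. It is *adaptive* if $h_t$ may depend on rounds $1,\dots,t-1$. The regret is
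$$\operatorname{Reg}_T=\sum_{t=1}^Tf_t(x_t)-\inf_{x\in\mathcal K}\sum_{t=1}^Tf_t(x).$$
We write $R^{\rm ob}$ and $R^{\rm ad}$ for the minimax expected regret against the two kinds of adversary.

## 4 Main Results

We first explain why SS-SCRiBLe fails under a per-action budget. We then state the lower bound and describe the algorithms that match it.

### 4.1 SS-SCRiBLe [1]

SS-SCRiBLe samples from the surface of an ellipsoid around its current center. For $d\ge2$ it almost surely never repeats an action. Take $h_t(x)=\langle e_1,x\rangle/2$, and let $\sigma_t$ cancel $h_t$ at the single point $x_t$ whenever that point is played for the first time. This respects the budget $C=1$. Every observation is zero, and the regret is $T/2$.

### 4.2 The lower bound

Repeating actions avoids this example, but against an adaptive adversary it does not restore the exponent $2/3$.

**Theorem 1.** Let $d\ge10^6$, $C\ge1$ and $\beta\in[1,\infty]$. Then
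$$R^{\rm ad}\ \ge\ \frac1{400}\min\left\{T,\ \ Ce^{d/10^6},\ \ \sqrt\beta\Big(\frac{dT}{\ell}\Big)^{3/4}+d\sqrt{\frac{\beta CT}{\ell}}\right\}.$$
The same bound holds for $\mathbb E\sum_t(h_t(x_t)-h_t(u))$, with a comparator $u$ drawn before the game.

The last statement shows that the regret comes from a failure to learn, rather than from the perturbations added to the player's loss.

### 4.3 Matching algorithms

**Algorithm 1 (Blocked coordinate differences).** Put $\epsilon=(\beta d^2(\beta d+C)/T)^{1/4}$. If $\epsilon\ge1/2$, always play $0$. Otherwise put $b=\epsilon/(\beta\sqrt d)$ and $m_1=0$. Split the rounds into blocks $I_j$ of length $\lceil\epsilon^2T\rceil$, the last possibly shorter. In block $j$:

1. In each round, draw $v_t$ uniformly from $V$ and play $x_t=m_j+bv_t$.
2. Set $\hat g_j=\frac db\sum_{t\in I_j}f_t(x_t)v_t$.
3. Let $m_{j+1}$ be the projection of $m_j-\hat g_j/(\epsilon T)$ onto $(1-b)\mathcal K$.

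The second algorithm changes its points only after observing a large cumulative difference between them. Let $c_0>0$ be a sufficiently small absolute constant, and set
$$L=\lceil\log_28T\rceil,\quad M=14d^2L,\quad r_k=1+\frac kL,\quad \nu=\frac{c_0}d,\quad \eta=\frac{c_0}{d^3L^2},\quad s=\frac{c_0}{d^4L}.$$
For a step $b\in(0,s]$, set
$$\delta=\frac{c_0b}{d^3},\qquad \rho=\frac{6M}{\nu\delta}\Big(C+\sqrt{T\ln(MT)}\Big).$$

**Algorithm 2 (Cuts from reused points).** Start with $\Psi=0$ on $\mathcal K$, and repeat the following epoch.

1. *Coordinates.* Let $m$ and $\Sigma$ be the mean and covariance of the density $q\propto e^{-\Psi}$ on $\mathcal K$. Write $x(z)=m+\Sigma^{1/2}z/20$.

2. *Probes.* The origin is a probe of level $0$. For $v\in V$ and $0\le k\le L$, the point $r_kv$ is a probe of level $k$. Among these, the probes of level below $L$ are *anchors*. Draw $\zeta$ uniformly from $[-s,s]^d$. For each anchor $a$, add the probes $a+\zeta$ and $a+\zeta+bv$ for $v\in V$, at the level of $a$. Write $k(z)$ for the level of $z$.

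3. *Play.* Reset $\widehat W$ to zero. In round $t$, give each probe $z\ne0$ the probability
$$p_t(z)=\frac{\nu2^{-k(z)}}M+\frac{\mathbf 1\{z\in V\}}{8d}\,\widehat W_{t-1}(z)_-,$$
and give the remainder to $0$. Draw $z_t\sim p_t$, play $x_t=x(z_t)$, and set
$$\hat h_t(z)=\frac{f_t(x_t)\mathbf 1\{z_t=z\}}{p_t(z)},\qquad \widehat W_t(z)=\widehat W_{t-1}(z)+\frac{\hat h_t(z)-\hat h_t(0)}\rho .$$
Stop when $|\widehat W_t(r_kv)|\ge2^k$ for some $k,v$, and call the epoch *complete*. Also stop when $t=T$. Let $\widehat W$ denote the final values.

4. *Model.* For each anchor $a$, define
$$\phi_a(z)=\widehat W(a)+\sum_{i=1}^d\frac{\widehat W(a+\zeta+be_i)-\widehat W(a+\zeta)}b\,\langle e_i,z-a\rangle,$$
$$D_{a,i}F=\frac{F(a+\zeta+be_i)+F(a+\zeta-be_i)-2F(a+\zeta)}{2^{k(a)}b}.$$
Let $\omega$ be $\max_{a,i}D_{a,i}\widehat W+30c_0/d^3$, clipped to $[0,33L]$. Put
$$\phi=\max_a\big[(1-2^{-k(a)})\phi_0+2^{-k(a)}\phi_a\big],\quad G=\frac1{16d}\sum_{v\in V}\big(\widehat W(v)_-\big)^2,\quad \vartheta=40\sqrt d\,\eta\omega .$$

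5. *Update.* Replace $\Psi$ by $\Psi^+$, where for $x=x(z)\in\mathcal K$,
$$\Psi^+(x)=\Psi(x)+\eta\big(\phi(z)+G-6\nu\big)-\vartheta\big(\Psi(x)-\min\Psi+7d\big).$$

There are at most $M$ probes, and they are almost surely distinct. They satisfy $\|z\|_1\le2$, so they are feasible by Lemma 2 below. The stopping rule ensures $p_t(0)\ge1/2$. Since $\vartheta\le1/4$, the function $\Psi$ stays convex and continuous.

*Difference from SS-SCRiBLe.* Both algorithms keep a finite set of points for many rounds, so the budget limits the error of each cumulative estimate. Algorithm 2 must also pay for replacing that set. In a complete epoch, either it gains by favoring a good probe, or it detects curvature that removes mass from $e^{-\Psi}$.

**Theorem 2.** For $\beta<\infty$ and $C\ge0$, Algorithm 1 gives
$$R^{\rm ad}=O\big(\sqrt\beta\,(dT)^{3/4}+(\beta d^2C)^{1/4}T^{3/4}\big).$$

**Theorem 3.** For $C\ge0$, Algorithm 2 with a suitable step $b$ gives
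$$R^{\rm ad}\le(d\ell)^{O(1)}\sqrt{\beta T(\sqrt T+C)},\qquad R^{\rm ob}\le(d\ell)^{O(1)}(\sqrt T+C).$$
The second bound includes $\beta=\infty$.

The three theorems combine as follows.

**Corollary 1.** Let $d\ge10^6\ell$ and $C\ge1$.

1. If $C\le\beta d$, then $R^{\rm ad}$ equals $\min\{T,\sqrt\beta(dT)^{3/4}\}$ up to a factor $O(\ell^{3/4})$.
2. For every $C$, it equals $\min\{T,\sqrt\beta(T^{3/4}+\sqrt{CT})\}$ up to a factor $d^{O(1)}$.
3. If $\beta=\infty$, then $R^{\rm ad}=\Theta(T)$, while $R^{\rm ob}\le d^{O(1)}(\sqrt T+C)$.

## 5 Technical Lemmas and Proofs of the Main Theorems

### 5.1 Useful lemmas

The lemmas are proved in Appendix A. The lower bound needs only the first.

**Lemma 1 (Hiding a linear function).** Let $P\subset\mathbb R^d$ satisfy $0\in P$ and $|P|\le N$. Let $\mu\ge0$ and $\lambda=\sqrt{8\ln(2N)}$. There are a function $w:P\to\mathbb R$ and a closed convex set $\Gamma\subseteq2\sqrt d\,\mathcal K$ with $\gamma(\Gamma)\ge1/2$ such that the following holds. For every $g\in\Gamma$, there is a convex, $\lambda$-Lipschitz, $(1/\mu)$-smooth function $\psi_g$ on $\mathbb R^d$ with $\psi_g(0)=0$ and
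$$|\langle g,p\rangle+\psi_g(p)-w(p)|\le\mu\lambda^2/2\qquad\text{for all }p\in P.$$

A typical $g$ has norm about $\sqrt d$, which is much larger than $\lambda$ when $\ln N\ll d$. Nevertheless, the values $w(p)$ do not depend on $g$. For example, if $P=\{0\}\cup V$ and $\|g\|_\infty\le\tau$, adding $\max_i(\tau|z_i|-g_iz_i)$ to $\langle g,z\rangle$ gives the value $\tau$ on all of $V$. The lemma achieves this for an arbitrary finite set.

**Lemma 2.** Let $\Psi$ be convex and continuous on $\mathcal K$. Define $q$ and $x(z)$ as in Algorithm 2.

1. If $\|z\|\le2$, every closed half-space containing $x(z)$ has $q$-mass at least $1/4$. In particular, $x(z)\in\mathcal K$.
2. If $x=x(z)\in\mathcal K$, then $\|z\|\le20(\Psi(x)-\min\Psi+6d)$.
3. For $0\le\tau<1$, we have $\mathbb E_qe^{\tau(\Psi-\min\Psi)}\le(1-\tau)^{-d}$.

For an epoch of Algorithm 2 that starts in round $t_0$, define the convex functions
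$$W_t(z)=\frac1\rho\sum_{\tau=t_0}^t\big(h_\tau(x(z))-h_\tau(m)\big),\qquad t_0\le t\le T.$$
Let $t^*$ be the largest $t\le T$ such that $|W_\tau(r_kv)|\le2^{k+1}$ for all $k$, $v$ and $t_0\le\tau\le t$. Let $W$ denote $W_t$ at the end of the epoch, and put $\kappa=\max_{a,i}D_{a,i}W$.

**Lemma 3.** There is an event $\mathcal E$ of probability at least $1-1/T$ on which, for every epoch, every round $t$ of it, and every probe $z$,
$$\Big|\sum_{\tau=t_0}^t\big(\hat h_\tau(z)-h_\tau(x(z))\big)\Big|\le2^{k(z)}\rho\delta/2 .$$
On $\mathcal E$, we have $|\widehat W_t(z)-W_t(z)|\le2^{k(z)}\delta$, and each epoch ends no later than its round $t^*$.

**Lemma 4.** Let $a$ be an anchor of level $k$, and let $t_0\le t\le t^*$. On $a+[-2s,2s]^d$ we have $|W_t|\le2^{k+2}$, and every subgradient $g$ of $W_t$ satisfies $\|g\|_\infty\le16L2^k$. If the adversary is oblivious, then $\mathbb E_\zeta D_{a,i}W_{t^*}\le16Lb/s$, conditionally on $h_1,\dots,h_T$ and the earlier epochs.

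**Lemma 5.** Let $Z$ and $Z^+$ be the averages of $e^{-\Psi}$ and $e^{-\Psi^+}$ over $\mathcal K$. On $\mathcal E$, every epoch $I$ satisfies
$$\Psi^+(x)-\Psi(x)\le\frac\eta\rho\sum_{t\in I}\big(h_t(x)-f_t(x_t)\big)\qquad\text{for all }x\in\mathcal K,\tag{1}$$
$$\ln\frac{Z^+}Z\le\eta\Big(360d^{3/2}\kappa-\frac1{800d}+\mathbf 1\{I\text{ is not complete}\}\Big).\tag{2}$$

### 5.2 Proof of Theorem 1

**Parameters.** Put
$$R_A=\sqrt\beta(dT/\ell)^{3/4},\quad R_B=d\sqrt{\beta CT/\ell},\quad \epsilon=\frac1{25T}\min\big\{T,\ Ce^{d/10^6},\ \max\{R_A,R_B\}\big\}.$$
It suffices to force expected regret $\epsilon T/8$. We say that *Case A* holds if $R_A>R_B$. Otherwise, including when $\beta=\infty$, *Case B* holds. Set
$$n=\Big\lfloor\frac C{4\epsilon}\Big\rfloor,\quad N=1+\frac Tn,\quad \lambda=\sqrt{8\ln(2N)},\quad \alpha=\frac\epsilon{3\sqrt d},\quad \mu=\frac\alpha\beta,\quad \Delta=\frac{\alpha\mu\lambda^2}2 .$$
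Since $n\ge\max\{2,C/(8\epsilon)\}$, we have $N\le\min\{T,2e^{d/10^6}\}$. Hence
$$\lambda^2\le\min\{8\ell,\ 10^{-4}d\},\qquad \Delta\le\min\Big\{\epsilon,\ \frac{\epsilon^2\ell}{\beta d}\Big\}.$$
Substituting the value of $\epsilon$ gives
$$32\ell T\Delta^2\le10^{-4}d\ \text{ in Case A},\qquad \Delta\le\frac{dC}{8T}\ \text{ in Case B}.\tag{3}$$

**The convex components.** Before the game, draw $\theta\sim\gamma$ and put $u=-\theta/\|\theta\|$.

In round $t$, call an action *new* if it was played fewer than $n$ times in earlier rounds, and *old* otherwise. In Case B with $\Delta>0$, call an old action *heavy* if it was played at least $n+\lfloor C/(4\Delta)\rfloor$ times in earlier rounds. In the other cases no action is heavy. By (3), there are at most $d/2$ heavy actions.

Let $\Pi_t$ be the orthogonal projection onto the orthogonal complement of the heavy actions. Apply Lemma 1 to
$$P_t=\{0\}\cup\{\Pi_tx:\ x\text{ is old}\},$$
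which has at most $N$ points. The resulting $w_t$ and $\Gamma_t$ depend only on $x_1,\dots,x_{t-1}$. Let $\theta_t$ be the point of $\Gamma_t$ nearest to $\theta$, and let $\psi_t$ be the function that the lemma assigns to $\theta_t$. Define
$$\bar h_t(x)=\alpha\big(\langle\theta_t,\Pi_tx\rangle+\psi_t(\Pi_tx)\big),\qquad h_t=\bar h_t+\xi_t .$$
In Case B, $\xi_t=0$. In Case A, the $\xi_t$ are independent $\mathcal N(0,1/(64\ell))$ variables. We will clip them at the end; until then, extend the player's strategy arbitrarily to feedback outside $[-1,1]$.

The function $\bar h_t$ is convex and $\beta$-smooth, with Lipschitz constant at most $\alpha(2\sqrt d+\lambda)\le\epsilon$. It vanishes at $0$, so $|\bar h_t|\le\epsilon$. It also vanishes at heavy actions, and
$$|\bar h_t(x)-\alpha w_t(\Pi_tx)|\le\Delta\qquad\text{for every old }x.\tag{4}$$

**The perturbations.** Let $\sigma_t$ vanish except at $x_t$, where
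$$\sigma_t(x_t)=\begin{cases}\epsilon-\bar h_t(x_t)&\text{if }x_t\text{ is new},\\ \alpha w_t(\Pi_tx_t)+\Delta-\bar h_t(x_t)&\text{in Case B, if }x_t\text{ is old and not heavy},\\ 0&\text{otherwise.}\end{cases}$$
The first value lies in $[0,2\epsilon]$ and is used at most $n$ times per action. The second lies in $[0,2\Delta]$ and, if $\Delta>0$, is used at most $C/(4\Delta)$ times per action. The total at each action is therefore at most $C$. Both $|h_t|$ and $|f_t|$ are at most $3\epsilon+|\xi_t|$.

The perturbations are nonnegative and vanish outside a finite set, and the $h_t$ are continuous. Hence
$$\operatorname{Reg}_T\ge\sum_{t=1}^T\big(h_t(x_t)-h_t(u)\big).\tag{5}$$

**The information in the feedback.** Let $\mathbb P$ be the joint law of $\theta$, the player's random seed and the feedback.

In Case B, the feedback is $\epsilon$, $\alpha w_t(\Pi_tx_t)+\Delta$ or $0$, according to the status of $x_t$. It is a function of the actions alone, so the actions are independent of $\theta$. We put $\mathbb P_0=\mathbb P$.

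In Case A, put $y_t=\epsilon$ if $x_t$ is new and $y_t=\alpha w_t(x_t)$ otherwise. Let $\mathbb P_0$ be the law obtained by giving the player the feedback $y_t+\xi_t$. Given $\theta$, the seed and the past, the true feedback is Gaussian with the same variance. By (4), its mean is within $\Delta$ of $y_t$. The chain rule bounds the divergence by $32\ell T\Delta^2$.

In both cases, $\theta$ is independent of the actions under $\mathbb P_0$, and
$$\mathrm{KL}(\mathbb P\|\mathbb P_0)\le10^{-4}d .$$

**The regret of one round.** Apply Fact 2 to $\operatorname{dist}(\theta,\Gamma_t)^2/4$, using Fact 1 conditionally on the actions under $\mathbb P_0$. This gives $\mathbb E\|\theta-\theta_t\|^2\le4(10^{-4}d+\ln2)$, and so
$$\mathbb E\|\theta-\theta_t\|\le0.03\sqrt d .$$
Next apply Fact 2 to $-\tau\langle\theta,\Pi_tx_t\rangle$ with $\tau=\sqrt d/100$. This gives
$$-\mathbb E\langle\theta,\Pi_tx_t\rangle\le\frac{10^{-4}d}\tau+\frac\tau2=0.015\sqrt d .$$
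In both cases $\Pi_t$ is independent of $\theta$ under $\mathbb P$, since in Case A it is the identity. Its rank is at least $d/2$. By rotation invariance,
$$-\mathbb E\langle\theta,\Pi_tu\rangle=\mathbb E\frac{\|\Pi_t\theta\|^2}{\|\theta\|}\ge\frac12\mathbb E\|\theta\|\ge0.49\sqrt d .$$
Since $\psi_t$ is $\lambda$-Lipschitz and $\|x_t-u\|\le2$, these bounds give
$$\mathbb E\big[h_t(x_t)-h_t(u)\big]\ge\alpha\,\mathbb E\big[\langle\theta,\Pi_t(x_t-u)\rangle-2\|\theta-\theta_t\|-2\lambda\big]\ge0.395\,\alpha\sqrt d\ge0.13\,\epsilon .$$

**Clipping.** Finally, clip each $\xi_t$ to $[-1/2,1/2]$, so that Definition 1 holds on every run. This changes the run with probability at most $2Te^{-8\ell}<10^{-4}$. In both games the sum in (5) lies in $[-2\epsilon T,2\epsilon T]$. Its expectation therefore remains at least $(0.13-0.0004)\epsilon T\ge\epsilon T/8$. ∎

### 5.3 Proof of Theorem 2

We show that the regret is $O(\epsilon T)$, with $\epsilon$ as in Algorithm 1. This is trivial if $\epsilon\ge1/2$. Otherwise there are $J\le2\epsilon^{-2}$ blocks, each of length at most $2\epsilon^2T$. The parameters satisfy
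$$d^2/b^2\le\epsilon^2T,\qquad d^{3/2}C/b\le\epsilon^3T .$$
Let $\mathbb E_t$ average over $v_t$, given $h_t$ and the past. Write $\hat g_j=g_j+Y_j+B_j$, where
$$g_j=\sum_{t\in I_j}\nabla h_t(m_j),\qquad Y_j=\frac db\sum_{t\in I_j}\big(h_t(x_t)v_t-\mathbb E_t[h_t(x_t)v_t]\big).$$

The $i$-th coordinate of $\frac db\mathbb E_t[h_t(x_t)v_t]$ is the central difference of $h_t$ at $m_j$ with step $b$. It is within $\beta b/4$ of $\partial_ih_t(m_j)$. The $i$-th coordinate of $\hat g_j$ involves only two actions, so perturbations change it by at most $2dC/b$. Therefore
$$\|B_j\|\le|I_j|\epsilon/4+2d^{3/2}C/b\le3\epsilon^3T .$$

Orthogonality of martingale differences gives $\mathbb E\|Y_j\|^2\le2\epsilon^4T^2$ and $\mathbb E\|\sum_jY_j\|\le\epsilon T$. Also $\mathbb E\langle Y_j,m_j\rangle=0$. Since $\|g_j\|\le2\epsilon^2T$, we have $\mathbb E\|\hat g_j\|^2=O(\epsilon^4T^2)$.

Projected gradient descent [23] satisfies, on every run and for all $u\in(1-b)\mathcal K$,
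$$\sum_j\langle\hat g_j,m_j-u\rangle\le\frac{\epsilon T}2+\frac1{2\epsilon T}\sum_j\|\hat g_j\|^2 .$$
It follows that $\mathbb E\max_u\sum_j\langle g_j,m_j-u\rangle=O(\epsilon T)$. By convexity, this bounds the regret of the centers on the $h_t$.

Passing to the played points and to comparators in $\mathcal K$ costs at most $2bT$. Passing from $h_t$ to $f_t$ costs at most $(2dJ+1)C$, because at most $2dJ$ distinct actions are played. Both costs are $O(\epsilon T)$. ∎

### 5.4 Proof of Theorem 3

The complement of $\mathcal E$ contributes at most $2$ to the expected regret. Index the epochs by $j$, and put
$$S=\sum_j\Big(360d^{3/2}\kappa_j-\frac1{800d}\Big).$$
Only the last epoch can be incomplete. On $\mathcal E$, inequality (2) shows that the final value of $Z$ satisfies $\ln Z\le\eta(1+S)$.

Let $x^*$ minimize $\sum_th_t$. On the ball $(1-1/T)x^*+\mathcal K/T$, this sum exceeds its minimum by at most $2$. Also $\inf_x\sum_tf_t(x)\ge\sum_th_t(x^*)-C$. Summing (1) over the epochs and integrating over this ball gives
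$$\ln Z\ge-d\ln T+\frac\eta\rho(\operatorname{Reg}_T-C-2).$$
Thus, on $\mathcal E$,
$$\operatorname{Reg}_T\le C+2+\rho\Big(\frac{d\ln T}\eta+1+S\Big)\le(d\ell)^{O(1)}\frac{C+\sqrt T}b+\rho S.\tag{6}$$

*Adaptive adversary.* We may assume $\beta<\infty$ and $C+\sqrt T\le\beta T$, since otherwise the claim is trivial. Because $\Sigma\preceq I$, smoothness gives $\kappa_j\le\beta b|I_j|/\rho$, where $I_j$ is the $j$-th epoch. Hence $\rho S\le360d^{3/2}\beta bT$. Taking $b=s\sqrt{(C+\sqrt T)/(\beta T)}$ in (6) proves the first bound.

*Oblivious adversary.* Take $b=c_0s/(d^3ML)$. For epoch $j$, put $\kappa_j^*=\sum_{a,i}D_{a,i}W_{t^*}$. Let $S^*$ be $S$ with $\kappa_j^*$ in place of $\kappa_j$.

Each $h_t$ is convex, so $D_{a,i}W_t$ is nonnegative and nondecreasing in $t$. By Lemma 3, $S\le S^*$ on $\mathcal E$.

There are at most $M$ pairs $(a,i)$. By Lemma 4, the conditional mean of $\kappa_j^*$ at the start of epoch $j$ is at most $16c_0/d^3$. Hence $\mathbb ES^*\le0$ for small $c_0$. Since $S^*\ge-T$ on every run,
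$$\mathbb E[S\mathbf 1_{\mathcal E}]\le\mathbb E[S^*\mathbf 1_{\mathcal E}]\le T\,\mathbb P(\mathcal E^c)\le1 .$$
The second bound now follows from (6). ∎

## 6 Conclusion

The result of [1] tolerates a separate budget for each action, and its rate improves to $\sqrt T+C$, as long as the convex components are fixed in advance. If they may react to past actions and $d\gtrsim\log T$, the optimal rate becomes $T^{3/4}+\sqrt{CT}$. Smoothness is then necessary for sublinear regret.

The lower bound uses both relaxations and does not apply to the original model of [1]. The powers of $d$ in Theorem 3 are large, and we have not considered running time. We leave open the exact dependence on $d$ for oblivious components, and for adaptive components when $C>\beta d$.

## A Proofs of Technical Lemmas

### A.1 Proof of Lemma 1

Following [16], we transport $\gamma$ to the uniform measure on $P$. For $w\in\mathbb R^P$, let
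$$\varphi_w(g)=\max_{p\in P}\big(\langle g,p\rangle-w(p)\big),\qquad F(w)=\int\varphi_w\,d\gamma+\frac1{|P|}\sum_{p\in P}w(p).$$
The function $F$ is convex and is unchanged when a constant is added to $w$. If $\min w=0$, the integral is nonnegative, so $F(w)\ge\|w\|_1/|P|$. Thus $F$ attains its minimum. Take the minimizer of least norm, which is a measurable choice, and shift it so that $w(0)=0$.

Define the closed convex cells
$$A_p=\{g:\ \varphi_w(g)=\langle g,p\rangle-w(p)\}.$$
Ties in the maximum have measure zero. Hence $F$ is differentiable, with $\partial F/\partial w(p)=1/|P|-\gamma(A_p)$. At the minimizer, every cell therefore has measure $1/|P|\ge1/N$.

Let
$$\Gamma=\{g:\ \|g\|\le2\sqrt d\ \text{ and }\ \operatorname{dist}(g,A_p)\le\lambda\text{ for all }p\in P\}.$$
This set is closed and convex. Markov's inequality and Fact 1 give $\gamma(\Gamma^c)\le\frac14+N^2e^{-\lambda^2/4}=\frac12$.

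For $g\in\Gamma$, define
$$\tilde\psi_g(z)=\max_{\|v\|\le\lambda}\Big(\langle v,z\rangle-\varphi_w(g+v)-\frac\mu2\|v\|^2\Big).$$
This function is convex and $\lambda$-Lipschitz. For $\mu>0$ it is the conjugate of a $\mu$-strongly convex function, so it is $(1/\mu)$-smooth. For $p\in P$,
$$\langle g,p\rangle+\tilde\psi_g(p)=\max_{\|v\|\le\lambda}\Big(\langle g+v,p\rangle-\varphi_w(g+v)-\frac\mu2\|v\|^2\Big).$$
By the definition of $\varphi_w$, this is at most $w(p)$. Choosing $v$ with $g+v\in A_p$ shows that it is at least $w(p)-\mu\lambda^2/2$. In particular, $\tilde\psi_g(0)\in[-\mu\lambda^2/2,0]$. The function $\psi_g=\tilde\psi_g-\tilde\psi_g(0)$ has the required properties. ∎

### A.2 Proof of Lemma 2

Use the coordinates $y=z/20$, in which $q$ is isotropic, and assume $\min\Psi=0$.

(1) The half-space contains a point of norm at most $1/10$. By Fact 3, its mass is at least $1/e-1/10>1/4$. A point outside $\mathcal K$ lies in a closed half-space of mass zero, which gives the second claim.

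(2) Fix $y\ne0$ in the support. Let $A$ be the part of the support where $\langle\cdot,y\rangle\ge0$, so that $q(A)\ge1/e$. For $y'\in A$, convexity gives $\Psi((y+y')/2)\le\Psi(y')+\Psi(y)/2$. Every point of $(y+A)/2$ has inner product at least $\|y\|/2$ with $y/\|y\|$. By Fact 3,
$$e^{1-\|y\|/2}\ge q\big((y+A)/2\big)\ge2^{-d}e^{-\Psi(y)/2-1}.$$
Hence $\|y\|\le\Psi(y)+2d\ln2+4\le\Psi(y)+6d$.

(3) If $y_0$ minimizes $\Psi$, then $\Psi(\tau y_0+(1-\tau)y)\le(1-\tau)\Psi(y)$. A change of variables gives $\int e^{-(1-\tau)\Psi}\le(1-\tau)^{-d}\int e^{-\Psi}$. ∎

### A.3 Proof of Lemma 3

Fix a probe $z$ of level $k$. Then $1/p_t(z)\le U$, where $U=2^kM/\nu$. The action $x(z)$ is fixed during the epoch, so perturbations contribute at most $UC$ to the sum in absolute value.

The remainder is a martingale with increments bounded by $U$, which we stop at the end of the epoch. By Azuma's inequality, its absolute value at a given round exceeds $U\sqrt{2T\ln(2MT^3)}$ with probability at most $1/(MT^3)$. Take a union bound over starting rounds, ending rounds and probes. Since $2\ln(2MT^3)\le9\ln(MT)$, the choice of $\rho$ gives the first claim. Applying it to $z$ and to $0$ gives the bound on $\widehat W_t-W_t$.

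On every run,
$$|\widehat W_t(z)-\widehat W_{t-1}(z)|\le U/\rho\le2^k\delta/\sqrt T.\tag{A.1}$$
By the stopping rule, $|\widehat W_t(r_kv)|\le2^k(1+\delta)$ throughout the epoch. On $\mathcal E$ this implies $|W_t(r_kv)|\le2^{k+1}$, so the epoch ends by round $t^*$. ∎

### A.4 Proof of Lemma 4

The vertices of $\{\|z\|_1\le r_{k+1}\}$ are the points $r_{k+1}v$. By convexity, $W_t\le2^{k+2}$ on this set. Since $W_t(0)=0$, we also have $W_t(z)\ge-W_t(-z)\ge-2^{k+2}$ there.

If $y\in a+[-2s,2s]^d$, then $y$ and $y\pm e_i/(2L)$ lie in this set. The subgradient inequality gives $|g_i|/(2L)\le2^{k+3}$, as claimed.

For an oblivious adversary, $t^*$ and $W_{t^*}$ are determined before $\zeta$ is drawn. Fix all coordinates of $\zeta$ except the $i$-th. Let $H(y)$ be the value of $W_{t^*}(a+\zeta+be_i)-W_{t^*}(a+\zeta)$ at $\zeta_i=y$. Then $|H|\le16L2^kb$ on $[-s-b,s]$, and
$$\frac1{2s}\int_{-s}^s\big(H(y)-H(y-b)\big)\,dy=\frac1{2s}\Big(\int_{s-b}^sH-\int_{-s-b}^{-s}H\Big)\le\frac{16L2^kb^2}s .$$
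Dividing by $2^kb$ proves the last claim. ∎

### A.5 Proof of Lemma 5

We work on $\mathcal E$. Put $\iota=c_0/d^3$, so that $\delta/b=Lds=\iota$.

**Step 1: $\phi$ is almost below $W$.** By Lemmas 3 and 4, we have $|D_{a,i}\widehat W-D_{a,i}W|\le4\iota$ and $0\le\kappa\le32L$. The clipping of $\omega$ is therefore inactive, and
$$\kappa+26\iota\le\omega\le\kappa+34\iota .$$
Let $a$ be an anchor of level $k$, and let $g$ be a subgradient of $W$ at $a+\zeta$. Each $g_i$ lies between the backward and forward difference quotients of $W$. Hence $\|\nabla\phi_a-g\|_\infty\le2^k(\kappa+2\iota)$. For $x(z)\in\mathcal K$, Lemma 4 gives
$$\begin{aligned}W(z)&\ge W(a+\zeta)+\langle g,z-a-\zeta\rangle\\&\ge W(a)+\langle g,z-a\rangle-32\cdot2^k\iota\\&\ge\phi_a(z)-2^k\omega(\|z\|_1+2).\end{aligned}$$
Take the convex combinations that define $\phi$, and then apply Lemma 2(2). With $x=x(z)$, we obtain
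$$\phi(z)-W(z)\le2\omega(\|z\|_1+2)\le\frac\vartheta\eta\big(\Psi(x)-\min\Psi+7d\big).\tag{A.2}$$
Moreover, $\|\nabla\phi_a\|_\infty\le17L2^k$ and $|\widehat W(a)|\le2^{k+1}$. Thus
$$|\phi(z)|\le36L(\|z\|_1+1).\tag{A.3}$$

**Step 2: the player's loss.** Since $\sum_zp_t(z)\hat h_t(z)=f_t(x_t)$, Lemma 3 at the origin gives
$$\frac1\rho\sum_{t\in I}\big(f_t(x_t)-h_t(m)\big)\le\frac\delta2+\sum_{t\in I}\sum_{z\ne0}p_t(z)\big(\widehat W_t(z)-\widehat W_{t-1}(z)\big).$$
The terms from the constant part of $p_t$ telescope. They contribute at most $5\nu$, because $\widehat W(z)\le5\cdot2^{k(z)}$ at every probe.

For the other part, the $1$-smoothness of $y\mapsto(y_-)^2/2$ gives
$$y_-\,(y'-y)\le\tfrac12(y_-)^2-\tfrac12(y'_-)^2+\tfrac12(y'-y)^2 .$$
By (A.1), this part contributes at most $-G+\delta^2/8$. Since $\delta\le\nu$,
$$\frac1\rho\sum_{t\in I}\big(f_t(x_t)-h_t(m)\big)\le6\nu-G .$$
By (A.2), $\Psi^+(x)-\Psi(x)\le\eta(W(z)+G-6\nu)$. Together these prove (1).

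**Step 3: a complete epoch makes progress.** Under $q$, the coordinate vector $z$ has mean zero. The function $\phi_0$ is linear and $\phi\ge\phi_0$, so $\mathbb E_q\phi\ge0$. We claim that in a complete epoch
$$G+\mathbb E_q\phi\ge\frac1{400d}.\tag{A.4}$$
Level $L$ cannot trigger the stopping rule, since $|W|\le2T\le2^L/4$. Also $W(a)+W(-a)\ge0$ for every anchor. Hence some anchor $a=r_kv$ satisfies $\widehat W(a)\ge(1-2\delta)2^k$.

Suppose first that $\widehat W(-a)\le-2^k/2$. By convexity,
$$W(-v)\le W(-a)/r_k\le-(1/2-\delta)/2 .$$
Then $\widehat W(-v)\le-1/5$, and so $G\ge1/(400d)$.

Otherwise, because $\phi_0$ is linear,
$$(\phi_a-\phi_0)(a)+(\phi_{-a}-\phi_0)(-a)=\widehat W(a)+\widehat W(-a)\ge\tfrac25\,2^k .$$
For some $a'\in\{a,-a\}$, the affine function $\chi=2^{-k}(\phi_{a'}-\phi_0)$ is then at least $1/5$ at $a'$. It is therefore at least $1/5$ on a half-space containing $a'$. Since $\phi\ge\phi_0+\max\{\chi,0\}$, Lemma 2(1) gives $\mathbb E_q\phi\ge1/20$. This proves (A.4).

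**Step 4: the potential.** By the Cauchy–Schwarz inequality,
$$\ln\frac{Z^+}Z\le-\eta(G-6\nu)+7d\vartheta+\frac12\ln\mathbb E_qe^{-2\eta\phi}+\frac12\ln\mathbb E_qe^{2\vartheta(\Psi-\min\Psi)} .$$
The last term is at most $2d\vartheta$, by Lemma 2(3) and $\vartheta\le1/4$.

Each coordinate of $z$ has standard deviation $20$. Convexity of the exponential and Fact 3 give $\mathbb E_qe^{\|z\|_1/(40d)}=O(1)$. Using (A.3) and $e^{-y}\le1-y+\frac12y^2e^{|y|}$, we obtain for small $c_0$
$$\frac12\ln\mathbb E_qe^{-2\eta\phi}\le-\eta\,\mathbb E_q\phi+\eta^2\,\mathbb E_q\big[\phi^2e^{2\eta|\phi|}\big]\le-\eta\,\mathbb E_q\phi+O(\eta^2d^2L^2).$$
Finally, $9d\vartheta\le360d^{3/2}\eta(\kappa+34\iota)$. Substituting the values of $\nu$, $\eta$ and $\iota$ gives
$$\ln\frac{Z^+}Z\le\eta\Big(360d^{3/2}\kappa+O(c_0/d)-G-\mathbb E_q\phi\Big),$$
where the implied constant does not depend on $c_0$. Choose $c_0$ so that the $O(c_0/d)$ term is at most $1/(800d)$. Then (2) follows from (A.4) for a complete epoch, and from $G+\mathbb E_q\phi\ge0$ otherwise. ∎
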